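# The Profit Lost by Decomposing a Hub-and-Spoke Airline Network: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choice-based schedule design and fleet assignment models become easier to solve when the flights are partitioned into subnetworks and fares are split among them. Known guarantees bound the revenue error, and are linear in the revenue $\varepsilon$ that ties a subnetwork to the others. We ask how much profit the resulting schedule actually loses.

We consider $n$ optional flights with independent operating costs of density at most $\phi$, in a hub-and-spoke network where the flights of each spoke stay in one subnetwork. The numbers of hubs and fleet types, the subnetwork size, the number of flights per aircraft-day and the revenue per flight are bounded. The timetable, fleet sizes and demand are otherwise arbitrary. We prove that the expected loss is $O(\phi\varepsilon^2n+\log^2n)$, simultaneously for all fare splits. If each market has a subnetwork that all its products use, a new linear program gives a split whose profit bound is accurate to the same order. The optimized split of Yan, Barnhart and Vaze can leave a bound error of order $\varepsilon n$.

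The exponent 2 is best possible. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm loses $\Omega(\varepsilon^2n)$ on some networks with one hub, one fleet type and uniformly distributed costs.

*Key words:* Airline, Schedule Design, Fleet Assignment, Decomposition, Fare Proration, Smoothed Analysis

## 1. Introduction

An airline commits much of its operating cost when it decides which flights to operate and which aircraft will fly them. These decisions are hard to separate, because passengers connect between flights and substitute one itinerary for another. Planners often separate them anyway, by crediting each part of the network with a share of each fare.

Yan et al. (2022), extending Barnhart et al. (2009), develop this approach for choice-based demand. They remove fare products until the network falls apart into subnetworks, split fares among the subnetworks, and solve the decomposed model. Their Proposition 3 bounds the revenue error by the total revenue that the removed products could earn. The same quantity bounds the profit lost.

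Their experiments suggest that the two effects have different sizes. In three runs on their first instance (their Table 4), the decomposed model overstates the best known profit by roughly 7%, 9% and 14%. The corresponding schedules fall short of that profit by only about 0.3%, 0.8% and 2.7%. *Is the profit lost by decomposition of smaller order than its revenue error? If so, can any efficient method lose less?*

We answer both questions for hub-and-spoke networks with optional flights, small subnetworks that keep each spoke intact, and independent random costs (Assumptions 1 and 2).

- *A quadratic bound.* For all fare splits at once, the expected loss is quadratic in the revenue removed around each subnetwork, up to a polylogarithmic term (Theorem 1). Aircraft balance and fleet sizes are enforced exactly. Without the hub structure, the loss can be linear (Proposition 4).
- *A better fare split problem.* The split of Yan et al. can give a profit bound with linear error (Proposition 6). We compute in polynomial time a split whose bound has quadratic error (Theorem 2). This needs a covering condition, which holds for every market that begins or ends at a spoke.
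- *A matching lower bound.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves the quadratic order, for either the schedule or the bound (Theorem 3).

These results concern orders of magnitude. The constants are too large to predict the percentages above, and we report no new experiments.

Section 2 reviews earlier work and Section 3 states the model. Section 4 bounds the loss, Section 5 gives the algorithm, and Section 6 gives the lower bound. Section 7 concludes. Proofs are in the appendix.

## 2. Related Literature

**Fleet Assignment and Fare Proration.** The time-space model is due to Hane et al. (1995). Wang et al. (2014) combined it with the sales-based linear program of Gallego et al. (2015). The closest work to ours is Barnhart et al. (2009) and Yan et al. (2022). To our knowledge, their first-order bounds are the only a priori guarantees for subnetwork decomposition. Splitting fares by dual prices is a standard idea in revenue management (Topaloglu 2009, Kunnumkal and Talluri 2016), and Proposition 5 adapts it.

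**Margins and Random Costs.** An error of size $\varepsilon$ changes only decisions that are within $\varepsilon$ of a tie, and each change costs $O(\varepsilon)$. This principle underlies the fast rates of Audibert and Tsybakov (2007) and Hu et al. (2022). We bound the chance of a tie with the isolation argument of Beier and Vöcking (2006). Applied to whole schedules, margin arguments tolerate only errors that shrink as the network grows, as do the stability radii of Friedlander (2026).

Dyer and Frieze (1989) count small reduced costs in random programs with a fixed number of constraints, and Dey et al. (2026) study random block-structured packing programs. In our setting, even one hub can impose order $n$ coupling constraints. We handle them through the monotonicity of aircraft prices over the day, and through a rounding scheme in the style of Karmarkar and Karp (1982) and Bohus (1990).

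**Weak Interactions.** Gamarnik et al. (2014) obtain approximation schemes for binary decisions with weak random pairwise interactions on graphs of bounded degree. Theorem 3 shows that network revenue behaves differently, even when each subnetwork has a bounded number of arbitrarily weak connections. Our reduction uses the textbook encoding of reachability by bipartite matching.

## 3. Choice-Based Schedule Design and Its Decomposition

We use the model of Yan et al. (2022).

**Schedules.** There are $n\ge2$ daily flights and $F$ fleet types, with $n_f$ aircraft of type $f$. An *assignment* $x$ gives each flight at most one compatible type, and $x_{l,f}=1$ means that flight $l$ receives type $f$. Its cost is $c\cdot x$, and it puts $\mathrm{cap}_l(x)$ seats on flight $l$.

Fix a count time at which no event occurs. At each airport $a$, list the possible departures and arrivals of type $f$ in order from that time, with turn times included in arrivals. Let $b_{a,f,i}(x)$ be the number of operated departures minus operated arrivals among the first $i\ge0$ events. Let $b_{a,f}(x)$ be the total for the day. The number of aircraft required is

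$$
\mathrm{need}_f(x)=\#\{\text{type-}f\text{ flights in progress at the count time}\}+\sum_a\max_i b_{a,f,i}(x).
$$

A *schedule* is an assignment with $b_{a,f}(x)=0$ and $\mathrm{need}_f(x)\le n_f$ for all $a$ and $f$. These are the usual time-space constraints with the ground variables eliminated.

**Revenue.** Each product $p$ has a fare $h_p\ge0$ and uses a nonempty set of flights. The products are partitioned into markets $\mathcal P(m)$. Under the general attraction model, the sales in market $m$ range over the polytope $Q_m$ of vectors $s\ge0$ for which some $s_m\ge0$ satisfies

$$
\sum_{p\in\mathcal P(m)}\frac{w_p-\tilde w_p}{w_p}s_p+\frac{w_m+\sum_{p\in\mathcal P(m)}\tilde w_p}{w_m}s_m=\Lambda_m,\qquad \frac{s_p}{w_p}\le\frac{s_m}{w_m}\quad\forall p\in\mathcal P(m).
$$

Here $\Lambda_m$ is the market size, $w_p$ and $w_m$ are attractiveness values, and $\tilde w_p\in[0,w_p]$ is shadow attractiveness. Our upper bounds use only that $Q_m$ is a polytope closed under lowering sales. For a market with one product, $Q_m$ is an interval, and we call its length the product's *demand*. Revenue is

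$$
r(x;h)=\max\Big\{h\cdot s:\ s\in\textstyle\prod_mQ_m,\ \ \sum_{p\text{ uses }l}s_p\le\mathrm{cap}_l(x)\ \ \forall l\Big\}.
$$

Profit is $G(x)=r(x;h)-c\cdot x$, and $V$ is its maximum over schedules.

**Decomposition.** Partition the flights into subnetworks $\mathcal L^1,\dots,\mathcal L^K$, and let $\mathcal P^k$ contain the products that use a flight of $\mathcal L^k$. A *fare split* $\mathcal H$ consists of nonnegative vectors $h^k$, supported on $\mathcal P^k$, that sum to $h$.

Write $x[k]$ for the restriction of $x$ to $\mathcal L^k$. Let $x^k$ extend it by giving every other flight its largest compatible aircraft. The decomposed profit is

$$
G_{\mathcal H}(x)=\sum_kr(x^k;h^k)-c\cdot x,
$$

and $V_{\mathcal H}$ is its maximum over schedules. Proposition 2 of Yan et al. states that $G_{\mathcal H}\ge G$, so $V_{\mathcal H}\ge V$.

Let $\widehat{\mathcal P}$ be a set of *removed* products such that the sets $\mathcal I^k=\mathcal P^k\setminus\widehat{\mathcal P}$ are disjoint and no market meets two of them. Let $\bar s_p$ be the largest possible sales of $p$. Proposition 3 of Yan et al. states that $G_{\mathcal H}-G\le\sum_{p\in\widehat{\mathcal P}}h_p\bar s_p$.

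We use a local version of this sum. Let $\widehat{\mathcal P}^k$ contain the removed products that lie in $\mathcal P^k$ or share a market with a product of $\mathcal I^k$, and set

$$
\varepsilon_k=\sum_{p\in\widehat{\mathcal P}^k}h_p\bar s_p .
$$

Let $R$ bound every $\varepsilon_k$, and also the largest fare times the largest seating capacity.

**Assumption 1 (Hub-and-spoke structure).** There are $A\ge1$ hubs. For every other airport, called a spoke, all flights into or out of it lie in one subnetwork. Each subnetwork has at most $q$ flights. Every flight is optional and lasts, with its turn time, more than $1/D$ of a day and less than one day.

**Assumption 2 (Dispersed costs).** The costs $c_{l,f}$ are independent and nonnegative, with densities at most $\phi$. All other data, including the partition and $\widehat{\mathcal P}$, are fixed before the costs are drawn.

The planner observes the costs, so the fare split may depend on them. Our bounds are stated in terms of

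$$
S=qF\phi\sum_k\varepsilon_k^2\qquad\text{and}\qquad\mathcal E=A^3DF^2q^3R\log^2n .
$$

From here on, $O(\cdot)$ hides only absolute constants.

## 4. Approximation Analysis

### 4.1. Localizing the Revenue Error

Let $\rho_k(x)$ be the revenue when only the products in $\mathcal I^k$ keep their fares. It depends only on $x[k]$. Define

$$
G_0(x)=\sum_k\rho_k(x)-c\cdot x,\qquad \mathrm{dist}(x,y)=\sum_{k:\,x[k]\ne y[k]}\varepsilon_k .
$$

Call an objective $W$ *admissible* if $|(W-G_0)(x)-(W-G_0)(y)|\le\mathrm{dist}(x,y)$ for all assignments $x$ and $y$.

**Proposition 1.** *The true profit $G$ and every decomposed profit $G_{\mathcal H}$ are admissible.*

In words, only the subnetworks on which two schedules differ can distort the comparison between them.

### 4.2. A Penalized Composite Relaxation

Let $\mathcal Y^k$ be the set of local decisions for $\mathcal L^k$ that are balanced at its spokes, and let $\mathcal Y=\prod_k\mathcal Y^k$. Let $u_f(x)=\sum_ku_f^k(x[k])$ be the part of $\mathrm{need}_f(x)$ due to flights in progress and to spokes. Note that $\sum_fu^k_f\le2q$. An assignment $x\in\mathcal Y$ is a schedule exactly when

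$$
\mathrm{viol}(x)=\sum_f\sum_{\text{hubs }a}|b_{a,f}(x)|+\sum_f\Big(u_f(x)+\sum_{\text{hubs }a}\max_ib_{a,f,i}(x)-n_f\Big)^+
$$

is zero.

A fractional solution $\omega$ is a probability distribution on each $\mathcal Y^k$. Extend $b$, $u$ and separable objectives linearly to $\omega$, and define $\mathrm{viol}(\omega)$ by the same formula. Set

$$
Z=2Aq(AD+1)(q+1)R,\qquad U(W)=\max_\omega\ \{W(\omega)-Z\,\mathrm{viol}(\omega)\}.
$$

**Proposition 2.** *Under Assumption 1, let $W$ be $G_0$ or any $G_{\mathcal H}$, with nonnegative costs. Every schedule has value at most $U(W)$. A schedule of value at least $U(W)-\Gamma$, where*

$$
\Gamma=Z\big(8qAF^2\log_2n+48q(A+1)F\big),
$$

*can be found in time polynomial in the input size and $(F+1)^q$.*

### 4.3. Counting Near Ties

Let $\mathcal D$ be the set of prices $\pi=(\mu,z,\lambda)$ satisfying

$$
|\mu_{a,f}|\le Z,\qquad 0\le z_f\le Z,\qquad\lambda_{a,f,i}\ge0,\qquad\sum_i\lambda_{a,f,i}\le z_f
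$$

for all hubs $a$ and types $f$. Then $Z\,\mathrm{viol}=\max_{\pi\in\mathcal D}\ell_\pi$, where

$$
\ell_\pi=\sum_{a,f}\mu_{a,f}b_{a,f}+\sum_fz_f(u_f-n_f)+\sum_{a,f,i}\lambda_{a,f,i}b_{a,f,i}.
$$

Up to a constant, $G_0-\ell_\pi$ is a sum of one term per subnetwork. Let $g_k(\pi)$ be the difference between the values of the best and second-best decisions in $\mathcal Y^k$ for the $k$th term. Set $g_k=\infty$ if there is only one decision.

**Proposition 3.** *Under Assumptions 1 and 2, the quantity $T=\sup_{\pi\in\mathcal D}\sum_k(2\varepsilon_k-g_k(\pi))^+$ satisfies $\mathbb E\,T\le5S+O(\mathcal E)$.*

There can be order $n$ prices, so they might be expected to put most subnetworks near a tie. They cannot, because an aircraft at a hub is worth at least as much early in the day as later. Bounded monotone sequences are few enough for a union bound.

### 4.4. The Profit Loss

**Theorem 1.** *Under Assumptions 1 and 2, there is a random variable $\Delta$ with $\mathbb E\,\Delta\le5S+O(\mathcal E)$ such that, for every fare split $\mathcal H$ and every schedule $x$,*

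$$
V-G(x)\le6\Delta+3\big(V_{\mathcal H}-G_{\mathcal H}(x)\big).
$$

*In particular, an optimal schedule of the decomposed model loses at most $30S+O(\mathcal E)$ in expectation, however the split is chosen.*

The second term covers the case in which the solver stops before proving optimality. Two remarks extend the scope of the theorem.

*Finer partitions.* Suppose $\widehat{\mathcal P}$ also separates a refinement of the partition, such as the partition into single legs. The local revenues of the pieces of $\mathcal L^k$ then sum to a value in $[\rho_k,\rho_k+\varepsilon_k]$. The refined objective is therefore admissible, and Theorem 1 applies to it.

*Mandatory flights.* Optional flights are used only to repair violations in Proposition 2. Suppose instead that hub imbalances and extra aircraft can be paid for at price $Z$, so that both models subtract $Z\,\mathrm{viol}$ and optimize over $\mathcal Y$. Then the same proof allows mandatory flights.

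Some network structure is necessary, because aircraft balance can tie many flights into a single decision.

**Proposition 4.** *For every $\varepsilon\in(0,1]$, there are ring networks with optional flights, $q=F=\phi=1$, $\varepsilon_k=\varepsilon$ and only one fare split, on which the expected loss is at least $(1/12-o(1))\,\varepsilon n$.*

## 5. Solution Approach

Theorem 1 concerns schedules. The accuracy of the bound $V_{\mathcal H}$ depends much more on the split.

### 5.1. Fare Splits from Bid Prices

Say that market $m$ is *covered* if $\mathcal P(m)\subseteq\mathcal P^k$ for some $k$. The subnetwork must contain one flight of each product, but need not contain all of them. Under Assumption 1, every market whose origin or destination is a spoke is covered.

**Proposition 5.** *Suppose every market is covered. For bid prices $\alpha_l\ge0$, let $\alpha(p)$ be their sum over the flights of $p$. There is a split such that, for all integral or fractional $x$,*

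$$
\sum_kr(x^k;h^k)\le\sum_l\alpha_l\,\mathrm{cap}_l(x)+\sum_m\max_{s\in Q_m}\sum_{p\in\mathcal P(m)}(h_p-\alpha(p))s_p. \tag{1}
$$

Yan et al. choose the split that minimizes the continuous relaxation of the decomposed model in the variables $x_{l,f}$. We call this a *relaxed split*. Their profit approximation ratio is the relative excess of that minimum over the relaxation of the original model.

**Corollary 1.** *If every market is covered, the two relaxations have the same value, so the profit approximation ratio is zero.*

A zero ratio does not make the integer bound accurate.

**Proposition 6.** *For every $\varepsilon\in(0,1]$, there are arbitrarily large instances satisfying Assumptions 1 and 2, with $A=F=\phi=1$, $q=2$, $R=5$, $\varepsilon_k=\varepsilon$ and all markets covered, in which every relaxed split has $V_{\mathcal H}-V\ge\varepsilon n/20$.*

### 5.2. Algorithm Overview

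The remedy is to optimize the split against the composite relaxation.

**Step 1.** Enumerate the sets $\mathcal Y^k$.

**Step 2.** Find a split $\mathcal H^\circ$ that minimizes $U(G_{\mathcal H})$, and call the minimum $U^\circ$. This is a linear program.

**Step 3.** Apply Proposition 2 to $G_{\mathcal H^\circ}$ to obtain a schedule $x^\circ$.

**Theorem 2.** *Under Assumptions 1 and 2, the algorithm runs in time polynomial in the input size and $(F+1)^q$. It satisfies $G(x^\circ)\le V\le V_{\mathcal H^\circ}\le U^\circ$ and*

$$
\mathbb E[V-G(x^\circ)]\le30S+O(\mathcal E).
$$

*If every market is covered, then also $\mathbb E[U^\circ-V]\le30S+O(\mathcal E)$.*

Algorithms read the costs to polynomially many bits. Truncating them to precision $R/n$ changes each objective by at most $R$, which the additive term absorbs.

## 6. Computational Limits

One might hope to improve the exponent by merging subnetworks, by splitting fares repeatedly, or by abandoning decomposition. The next result rules this out for polynomial-time methods.

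**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix a rational $\varepsilon\in(0,1]$ and any efficiently samplable distribution on $[1,2]$, from which flight costs are drawn independently. Consider the instances satisfying Assumption 1 with $A=F=1$, $q=2$, $D=5$, $R=4$, all $\varepsilon_k\le\varepsilon$ and all markets covered. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can do either of the following on all such instances:*

1. *find a schedule $x$ with $\mathbb E[V-G(x)]\le c_0\varepsilon^2n+o(n)$;*
2. *find a number $\widehat V$ with $\mathbb E|\widehat V-V|\le c_0\varepsilon^2n+o(n)$.*

For uniform costs on these instances, Theorem 2 gives $O(\varepsilon^2n+\log^2n)$ for both tasks. Thus $\varepsilon^2$ per flight is the exact order achievable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Intuitively, a pool of about $1/\varepsilon$ round trips is likely to contain one that nearly breaks even. We do not know in advance which one it will be. However, displacement along a chain of full flights can make revenue depend on the *parity* of the number of operated trips in the pool. Each pool then acts as a binary variable that the airline can set at almost no cost.

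## 7. Concluding Remarks and Future Directions

Under Assumptions 1 and 2, subnetwork decomposition loses only second-order profit, up to a polylogarithmic term. No efficient method has a better order unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Every fare split attains this order for the schedule. When markets are covered, a suitably optimized split attains it for the bound as well.

We do not know whether the additive term must grow with $n$. Our analysis also does not cover partitions with one very large subnetwork, or mandatory flights under hard fleet limits. Finally, partitions that keep spokes intact, together with the split of Section 5, remain to be tested on airline data.

## References

Audibert, J.-Y., A. B. Tsybakov. 2007. Fast learning rates for plug-in classifiers. *Annals of Statistics* **35**(2).

Barnhart, C., A. Farahat, M. Lohatepanont. 2009. Airline fleet assignment with enhanced revenue modeling. *Operations Research* **57**(1).

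Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35**(4).

Berman, P., M. Karpinski. 1999. On some tighter inapproximability results. *Proceedings of ICALP*.

Bohus, G. 1990. On the discrepancy of 3 permutations. *Random Structures & Algorithms* **1**(2).

Dey, S. S., M. Molinaro, J. Xu. 2026. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

Dyer, M. E., A. M. Frieze. 1989. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* **14**(1).

Friedlander, M. P. 2026. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1).

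Gamarnik, D., D. A. Goldberg, T. Weber. 2014. Correlation decay in random decision networks. *Mathematics of Operations Research* **39**(2).

Hane, C. A., C. Barnhart, E. L. Johnson, R. E. Marsten, G. L. Nemhauser, G. Sigismondi. 1995. The fleet assignment problem: Solving a large-scale integer program. *Mathematical Programming* **70**.

Hu, Y., N. Kallus, X. Mao. 2022. Fast rates for contextual linear optimization. *Management Science* **68**(6).

Karmarkar, N., R. M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS*.

Kunnumkal, S., K. Talluri. 2016. On a piecewise-linear approximation for network revenue management. *Mathematics of Operations Research* **41**(1).

Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Operations Research* **57**(3).

Wang, D., D. Klabjan, S. Shebalov. 2014. Attractiveness-based airline network models with embedded spill and recapture. *Journal of Airline and Airport Management* **4**(1).

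Yan, C., C. Barnhart, V. Vaze. 2022. Choice-based airline schedule design and fleet assignment: A decomposition approach. *Transportation Science* **56**(6).

## Appendix A: Proofs of Technical Results

### Proof of Proposition 1

For a set $J$ of products, let $h(J)$ be $h$ with the entries outside $J$ set to zero. Sales of products with zero fare can be set to zero. This gives two facts, valid for any nonnegative fare vector.

(a) Setting the fares in $J$ to zero lowers revenue by an amount between $0$ and $\sum_{p\in J}h_p\bar s_p$.

(b) If $J$ and $J'$ share no flight and no market, then $r(x;h(J\cup J'))=r(x;h(J))+r(x;h(J'))$.

Fix $k$, and let $J$ contain the products outside $\mathcal I^k\cup\widehat{\mathcal P}^k$. Products in $\mathcal I^k$ use only flights of $\mathcal L^k$, and products in $J$ use none. The two sets share no market. By (a) and (b),

$$
r(x;h)=\rho_k(x)+r(x;h(J))+\xi(x),\qquad0\le\xi(x)\le\varepsilon_k .
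$$

Hence $G-G_0$ equals $\xi$ plus terms that do not depend on $x[k]$. Changing $x[k]$ alone changes it by at most $\varepsilon_k$. Changing one subnetwork at a time shows that $G$ is admissible.

For any split, $h^k$ equals $h$ on $\mathcal I^k$, is at most $h$ on $\widehat{\mathcal P}^k$, and vanishes elsewhere. By (a), $r(x^k;h^k)-\rho_k(x)\in[0,\varepsilon_k]$. This difference depends only on $x[k]$, so $G_{\mathcal H}$ is admissible. ∎

### Proof of Proposition 2

Schedules have zero violation, which gives the first claim. For the second, we round and then repair.

*Rounding.* Start with a maximizer $\omega$, and suppose $s\ge4(A+1)F$ subnetworks are fractional. For each hub and fleet type, list the events of their flights in time order. Cut each list into runs of $8qF$ events, allowing a shorter last run. There are at most $2qFs$ events, and hence at most $s/4+AF$ runs.

Maximize $W$ over the distributions of these $s$ subnetworks, holding fixed every $u_f$ and the net departures in every run. The current solution is feasible, so $W$ does not fall. An optimal vertex has at most $s+s/4+AF+F$ positive entries. Each subnetwork needs at least one, so at most $s/4+(A+1)F\le s/2$ subnetworks remain fractional.

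The values $u_f$ and $b_{a,f}$ are unchanged. Each prefix ends inside at most one run, so each $b_{a,f,i}$ changes by at most $8qF$. The violation therefore rises by at most $8qAF^2$.

After at most $\log_2n$ rounds, fewer than $4(A+1)F$ subnetworks are fractional. Give each of them a decision that maximizes its term of $W$. One such change moves the imbalances, the prefix maxima and the $u_f$ by at most $4q$ each in total. We obtain $x\in\mathcal Y$ with

$$
W(x)-Z\,\mathrm{viol}(x)\ge U(W)-\Gamma. \tag{2}
$$

*Repairing balance.* Treat each fleet type $f$ separately. Let $\beta=\sum_a|b_{a,f}(x)|$ and $e=(\mathrm{need}_f(x)-n_f)^+$.

While some hub has more departures than arrivals, there is a simple path of type-$f$ flights from it to a hub with more arrivals than departures. Flights between consecutive hubs on this path are linked through spokes, so they lie in one subnetwork. The path thus has at most $Aq$ flights. Cancelling it preserves balance at spokes and lowers the imbalance by 2.

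At most $Aq\beta$ flights are cancelled in this way. Each cancellation removes one arrival, and so raises $\mathrm{need}_f$ by at most 1. The excess of aircraft is now at most $e+Aq\beta$.

*Repairing the aircraft count.* Let $M=(AD+1)(q+1)$. We show that cancelling at most $M$ flights lowers a positive $\mathrm{need}_f$ while preserving balance.

Add ground arcs to form an integral time-space circulation with $\mathrm{need}_f$ aircraft. The number of aircraft in such a circulation equals its total duration in days. Decompose it into cycles, and take a cycle containing a flight. If the cycle has at most $M$ flights, cancel them all.

Otherwise, consider $M$ consecutive flights on it. Among any $q+1$ consecutive flights, one departs from a hub, since otherwise all would lie in one subnetwork. There are therefore at least $AD+1$ hub departures, and some hub has at least $D+1$ of them. The stretch from the first of these departures to the last contains at least $D$ flights, so it lasts more than a day. Replace that stretch by ground arcs at the hub, which take at most a day. The total duration is an integer and has fallen, so an aircraft is saved.

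Over all types, the repairs cancel at most $2AqM\,\mathrm{viol}(x)$ flights. Each cancellation lowers $W$ by at most $R$, since we may drop the sales on that flight and costs are nonnegative. As $Z=2AqMR$, the resulting schedule has value at least the left side of (2). ∎

### Proof of Proposition 3

*Fixed prices.* Let $\psi$ be any fixed function on $\mathcal Y^k$. Let $g$ be the gap between the two best decisions $j$ for the objective $\psi(j)-c\cdot j$.

Suppose $g\le t$. The two best decisions differ in some coordinate $(l,f)$. The best value with $j_{l,f}=1$ is then within $t$ of the best value with $j_{l,f}=0$. Given the other costs, this confines $c_{l,f}$ to an interval of length $2t$. A union bound over at most $qF$ coordinates gives $\Pr(g\le t)\le2qF\phi t$. Integrating,

$$
\mathbb E(a-g)^+\le qF\phi a^2\qquad(a\ge0). \tag{3}
$$

*Discretizing prices.* In $\ell_\pi$, the $i$th event at $(a,f)$ has coefficient $\pm\theta_{a,f,i}$, where

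$$
\theta_{a,f,i}=\mu_{a,f}+\sum_{i'\ge i}\lambda_{a,f,i'} .
$$

This sequence is nonincreasing in $i$ and lies in $[-Z,2Z]$. The gaps depend on $\pi$ only through $(\theta,z)$.

Fix $t\le R$, and consider the class of subnetworks with $t/2<\varepsilon_k\le t$. Round $\theta$ and $z$ down to multiples of $\eta=t/(80q)$. A local decision has at most $2q$ hub events and $\sum_fu_f^k\le2q$, so its value moves by at most $4q\eta$. Each gap moves by at most $8q\eta\le\varepsilon_k/5$.

A rounded sequence is determined by the positions at which it passes each of $O(Z/\eta)$ levels. The number $N$ of possible rounded price vectors therefore satisfies

$$
\ln N=O\big(AF(Z/\eta)\log n\big).
$$

*Union bound.* For a fixed rounded vector $\pi'$, let $X_k=(2.2\varepsilon_k-g_k(\pi'))^+$. These variables are independent and lie in $[0,B]$, where $B=2.2t$. By (3), their total mean over the class is at most $4.84S_t$, where $S_t$ is the class's part of $S$.

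Convexity gives $\mathbb Ee^{\sigma X_k/B}\le\exp\big((e^\sigma-1)\mathbb EX_k/B\big)$. Multiply over $k$, sum over $\pi'$, and apply Jensen's inequality. With $\sigma=1/20$,

$$
\mathbb E\max_{\pi'}\sum_kX_k\le\frac{e^\sigma-1}{\sigma}\,4.84S_t+\frac{B\ln N}{\sigma}\le5S_t+O(qAFZ\log n).
$$

This bounds the class's contribution to $\mathbb E\,T$. Sum over $t=R2^{-j}$ for integers $0\le j\le\log_2n$. The remaining subnetworks have $\varepsilon_k\le R/n$ and contribute at most $2R$. ∎

### Proof of Theorem 1

Let $\Delta=T+\Gamma$. Proposition 3 gives the bound on its mean.

Write $U=U(G_0)$. By the minimax theorem, some $\pi\in\mathcal D$ satisfies $U=\max_{x\in\mathcal Y}(G_0-\ell_\pi)(x)$. Let $x^0$ attain this maximum; it need not be a schedule. Every schedule $y$ has $\ell_\pi(y)\le0$, so

$$
G_0(y)\le U-\sum_{k:\,y[k]\ne x^0[k]}g_k(\pi).
$$

Since $2\varepsilon_k\le g_k+(2\varepsilon_k-g_k)^+$, it follows that

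$$
2\,\mathrm{dist}(y,x^0)\le T+U-G_0(y). \tag{4}
$$

Proposition 2 gives a schedule $\bar x$ with $G_0(\bar x)\ge U-\Gamma$. By (4), $\mathrm{dist}(\bar x,x^0)\le\Delta/2$.

Now let $y$ be a schedule within $\tau$ of optimal for some admissible objective. Comparing it with $\bar x$ gives

$$
G_0(\bar x)-G_0(y)\le\tau+\mathrm{dist}(y,\bar x)\le\tau+\mathrm{dist}(y,x^0)+\Delta/2 .
$$

Substituting in (4) yields $\mathrm{dist}(y,x^0)\le3\Delta/2+\tau$.

Finally, let $W$ and $W'$ be admissible. Let $y$ be optimal for $W$, and let $y'$ be within $\tau$ of optimal for $W'$. Then $\mathrm{dist}(y,y')\le3\Delta+\tau$, and

$$
W(y)-W(y')\le W'(y)-W'(y')+2\,\mathrm{dist}(y,y')\le6\Delta+3\tau. \tag{5}
$$

By Proposition 1, we may take $W=G$, $W'=G_{\mathcal H}$ and $y'=x$. ∎

### Proof of Proposition 4

Let $u=\varepsilon/3$. Take a directed ring of $N$ airports with two parallel flights on each segment, so that $n=2N$. Each flight is a subnetwork. Capacities are 1, aircraft are plentiful, and costs are uniform on $[1,2]$.

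Each flight has a product in its own market, with demand $1/2$. This product earns 3 on the first flight of a segment and $3/2-2u$ on the second.

The two flights also share a market, with one removed product on each. It has fare $6u$, $\Lambda_m=w_m=w_p=1$ and $\tilde w_p=0$. This market earns $3u$ with one flight and $4u$ with both. The decomposed model credits $3u$ to each flight. Thus $\varepsilon_k=\varepsilon$, and the split is unique because all products are nonstop.

Balance forces the same number of flights on every segment. In both models, operating exactly the first flights is best among schedules with at most one flight per segment. Adding all the second flights changes the decomposed profit by $X+Nu$ and the true profit by $X-Nu$, where $X$ has mean zero and variance $N/12$.

With probability tending to one, $|X|\le Nu/2$. The decomposed model then adds the second flights and loses at least $Nu/2=\varepsilon n/12$. ∎

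### Proof of Proposition 5 and Corollary 1

Choose a covering subnetwork $k(m)$ for each market. Let $\alpha^k(p)$ be the part of $\alpha(p)$ due to flights in $\mathcal L^k$. For $p\in\mathcal P(m)$, split the fare as follows.

- If $h_p\le\alpha(p)$, choose shares $0\le h_p^k\le\alpha^k(p)$ that sum to $h_p$.
- Otherwise, give $\alpha^k(p)$ to each subnetwork $k$, and add the surplus $h_p-\alpha(p)$ to $k(m)$.

This is a valid split because $p\in\mathcal P^{k(m)}$.

In the problem defining $r(x^k;h^k)$, dualize the capacities in $\mathcal L^k$ and drop the others. This gives

$$
r(x^k;h^k)\le\sum_{l\in\mathcal L^k}\alpha_l\,\mathrm{cap}_l(x)+\sum_m\max_{s\in Q_m}\sum_{p\in\mathcal P(m)}(h_p^k-\alpha^k(p))^+s_p .
$$

The coefficients in market $m$ vanish unless $k=k(m)$, in which case they equal $(h_p-\alpha(p))^+$. Since $Q_m$ is closed under lowering sales, taking positive parts does not change the maximum. Summing over $k$ proves (1).

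For the corollary, let $\alpha$ be optimal multipliers for the capacity constraints in the relaxation of the original model. Subtract $c\cdot x$ from both sides of (1) and maximize over fractional schedules. By strong duality, the right side becomes the value of that relaxation. The reverse inequality follows from $G_{\mathcal H}\ge G$. ∎

### Proof of Proposition 6

Let $d=\varepsilon/10$, and take $n/4$ pairs of spokes. Each spoke has a morning flight to the hub and an afternoon flight back, which form a subnetwork. Capacities are 1, aircraft are plentiful, and flight costs are uniform on $[1,2]$. Every product has fare 5 and its own market.

In each pair, both flights of spoke 1 have nonstop demand $1/2$, and spoke 2 has none. There is a removed connecting product of demand $d$ in each direction. Different pairs do not interact. Let $c_1,c_2\in[2,4]$ be the round-trip costs in one pair.

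Apply (1), pricing each flight at half the cost of its round trip. Some split then has relaxed value at most

$$
L=5-c_1/2+d(10-c_1-c_2).
$$

For an arbitrary split, let $a$ be the sum of the two connecting shares given to spoke 1. Operate spoke 2 at level $d$, and spoke 1 at the better of the levels $1/2$ and $1/2+d$. The relaxed value is at least

$$
5-c_1/2+d(a-c_1)^++d(10-a-c_2)=L+d(c_1-a)^+ .
$$

Every relaxed split therefore has $a\ge c_1\ge2$ in every pair.

Operating only spoke 1 now has decomposed profit at least $5-c_1+2d$. The true optimum is $5-c_1$, because spoke 2 adds at most $10d\le c_2$ in revenue. The total gap is at least $2d\cdot n/4=\varepsilon n/20$. ∎

### Proof of Theorem 2

By the minimax theorem,

$$
U(G_{\mathcal H})=\min_{\pi\in\mathcal D}\ \max_{x\in\mathcal Y}\ (G_{\mathcal H}-\ell_\pi)(x).
$$

The inner maximum separates into maxima over the sets $\mathcal Y^k$, each of size at most $(F+1)^q$. Replace each local revenue by its dual linear program, in which $h^k$ appears only on the right-hand side. Minimizing jointly over $\mathcal H$, $\pi$ and these dual variables is a linear program of the stated size.

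Proposition 2 gives $V_{\mathcal H^\circ}\le U^\circ$ and $V_{\mathcal H^\circ}-G_{\mathcal H^\circ}(x^\circ)\le\Gamma$. By Theorem 1, $V-G(x^\circ)\le6\Delta+3\Gamma$.

Suppose all markets are covered, and let $x^*$ be an optimal schedule for $G$. Apply Proposition 5 with optimal capacity multipliers for $r(x^*;h)$. By strong duality, the resulting split $\mathcal H^*$ satisfies $G_{\mathcal H^*}(x^*)=V$. Inequality (5), with $W=G_{\mathcal H^*}$, $W'=G$ and $y'=x^*$, gives $V_{\mathcal H^*}\le V+6\Delta$. Hence

$$
U^\circ\le U(G_{\mathcal H^*})\le V_{\mathcal H^*}+\Gamma\le V+6\Delta+\Gamma .
$$

Taking expectations completes the proof. ∎

### Proof of Theorem 3

We use the following consequence of Berman and Karpinski (1999). There is a rational $\delta\in(0,1)$ such that, given a graph of maximum degree 3 on $\nu$ vertices and a number $t$, it is NP-hard to distinguish $\mathrm{MC}\ge t$ from $\mathrm{MC}\le t-\delta\nu$. Here $\mathrm{MC}$ is the size of a maximum cut.

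*Parameters.* Set

$$
d=\varepsilon/24,\qquad\eta=\delta d/20,\qquad N=\lceil(2/\eta)\ln(60/\delta)\rceil .
$$

The cost of a round trip lies in $[2,4]$, which is covered by $\lceil1/\eta\rceil$ intervals of radius $\eta$. So there is a rational $\theta\in[2,4]$ such that this cost is within $\eta$ of $\theta$ with probability at least $\eta/2$.

*Flights.* Each spoke has a morning inbound flight to the hub and an afternoon outbound flight, each lasting a quarter of a day. These two flights form a subnetwork, and balance forces them to be operated together. Capacities are 1, aircraft are plentiful, and every product has its own market. Each connecting product is removed and has fare 1 and demand $d$.

There are two kinds of spokes.

- Each vertex $v$ has a pool of $N$ *selectors*. Each selector flight has nonstop demand $1/2$ at fare $\theta-4d\deg(v)$. Let $y_k\in\{0,1\}$ indicate whether selector $k$ is operated.
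- Each flight of a *relay* has nonstop demand $1-d$ at fare 3.

Adding a relay to a schedule never lowers profit, since $6(1-d)\ge4$. Its nonstop passengers pay more than connecting ones, so each relay flight has $d$ seats for connections.

*A parity network.* For each edge of the graph, number the selectors in the pools of its two endpoints $1,\dots,2N$. Form an acyclic digraph with a source, a sink, and nodes $(i,a,b)$ for $1\le i\le2N$ and $a,b\in\{0,1\}$. Its arcs go

- from the source to $(1,0,b)$ for both values of $b$;
- from $(i,a,b)$ to $(i+1,a\oplus b,b')$ for both values of $b'$;
- from $(2N,a,b)$ to the sink when $a\oplus b=1$.

Call $(i,a,b)$ *active* if $y_i=b$. Along a path of active nodes from the source, $a$ records the parity of the earlier selectors. Such a path reaches the sink exactly when $y_1+\dots+y_{2N}$ is odd.

*Connecting products.* For each node $w$, create an inbound flight $w^+$ and an outbound flight $w^-$. The source has only an inbound flight, and the sink only an outbound flight. Each of these flights belongs to its own new relay. Create a connecting product $w^+w^-$ for each node, and a product $w_1^+w_2^-$ for each arc $(w_1,w_2)$.

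Next, attach each of the two flights of node $(i,a,b)$ to selector $i$.

- If $b=0$, join it by a product to the selector's flight of the opposite direction.
- If $b=1$, join it to a *middle* flight of the opposite direction, belonging to a new relay. Join the middle flight to the appropriate flight of the selector.

A relay carries at most 4 connecting products. A selector carries at most 24, with at most 12 on each flight. Hence $\varepsilon_k\le\varepsilon$, and selector capacities never bind. There are $N\nu$ selectors and $24N+2$ relays per edge, so $n\le80N\nu$.

*Revenue.* Suppose all relays are operated, and view flights as vertices and connecting products as edges. An operated selector flight can be replaced by a separate degree-one vertex for each of its products. By integrality of bipartite matching, the connecting revenue for one edge of the original graph is $d$ times the size of a maximum matching.

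A degree-one vertex can always be matched to its neighbor without loss. Apply this at selector $i$.

- If $y_i=1$, its eight copies are matched. This removes its four middle flights and the two nodes with $b=0$.
- If $y_i=0$, its four middle flights have degree one and are matched. This removes the two nodes with $b=1$.

What remains consists of the active nodes, the source and the sink. The edges $w^+w^-$, two per selector, match everything except the source and the sink. An augmenting path exists exactly when the digraph has a source-to-sink path through active nodes. The maximum matching therefore has size

$$
\sum_{i=1}^{2N}(6+4y_i)+\mathbf 1\{y_1+\dots+y_{2N}\text{ is odd}\}.
$$

Let $\mathrm{cut}(y)$ count the edges whose two pools have different parities, and let $c_k$ be the round-trip cost of selector $k$. Set $y^0_k=\mathbf 1\{c_k<\theta\}$. The terms $4dy_i$ cancel the reductions in the selector fares, so profit equals

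$$
B-\sum_{k:\,y_k\ne y_k^0}|\theta-c_k|+d\cdot\mathrm{cut}(y),
$$

where $B$ does not depend on $y$ and is computed directly from the costs. In particular, $V\le B+d\cdot\mathrm{MC}$.

*Attaining the cut.* Fix a maximum cut and start from $y^0$. In each pool that has a selector with $|c_k-\theta|\le\eta$, switch that selector if necessary to obtain the desired parity. A pool has no such selector with probability at most $e^{-\eta N/2}\le\delta/60$, and it then spoils at most three edges. Therefore

$$
\mathbb E\,|B+d\cdot\mathrm{MC}-V|\le\nu\,(\eta+3d\delta/60)=\delta d\nu/10 .
$$

*Conclusion.* We have $n\le80N\nu$ and $N=O(1/\varepsilon)$. A small absolute constant $c_0$ thus ensures $c_0\varepsilon^2n\le\delta d\nu/20$.

Suppose an algorithm as in item 2 exists. Build the instance, sample the costs, and run it. For large $\nu$,

$$
\mathbb E\,\big|(\widehat V-B)/d-\mathrm{MC}\big|\le\delta\nu/6 .
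$$

By Markov's inequality, the error is below $\delta\nu/2$ with probability at least $2/3$. This decides the gap problem, so $\mathrm{NP}\subseteq\mathrm{BPP}$. An algorithm as in item 1 yields one as in item 2 by setting $\widehat V=G(x)$. ∎
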